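\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dimh}{\mathrm{dim}_\mathrm{H}}
\newcommand{\cdim}{\mathrm{cdim}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\upto}{\upharpoonright}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newenvironment{definition}{\par\medskip\noindent{\bf Definition.}}{\par\medskip}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\Box$\par\medskip}

\title{Nice covers in place of oracles in Cantor space and Euclidean space}
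\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a computable nice cover, as defined by Mayordomo, the diameters and children of the cells are computable but their positions need not be. We ask whether the choice of cover can replace the oracle in the point-to-set principle. We answer this for covers whose layers are partitions and whose cells have one name each.

In binary Cantor space, renaming the cylinders brings the constructive dimension of any set of Hausdorff dimension $s$ down to at most the binary entropy of $\min\{s,1/2\}$, and this bound is optimal. We obtain the optimal bound for every finite alphabet. In $\R^m$, where we also let the cells vary, Hausdorff dimension is the infimum of unrelativized constructive dimension over these covers, but the infimum need not be attained. For fixed $0<s<m$, the worst-case gap is of order exactly $1/\log c$, where $c$ is the covering constant of the nice cover.
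\end{abstract}

\section{Introduction}

Constructive dimension is the effective version of Hausdorff dimension that Lutz obtained from lower semicomputable betting strategies \cite{Lut03}. It can be much larger than Hausdorff dimension. By the point-to-set principle of J.~Lutz and N.~Lutz \cite{LL18}, for each set there is an oracle that closes the gap.

Mayordomo \cite{May18} extended constructive dimension to metric spaces with a computable nice cover. From the name of a cell in such a cover one can compute its diameter and the names of its children. Nothing is required about where the cell lies, so the placement of the cells can hold noncomputable information. The effect of the choice of cover is left open in \cite{May18}. Here we ask whether it can do the work of an oracle: \emph{is the Hausdorff dimension of a set the least value of its unrelativized constructive dimension as the cover varies?}

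We study nice covers whose layers are partitions and in which each cell has one name. We call them computable grids. Our lower bounds are proved under these two restrictions.

We first keep the cylinders of Cantor space and change only their names, which amounts to moving the set by an isometry. Over an alphabet of $b$ symbols, every set of Hausdorff dimension $s$ has an isometric copy of constructive dimension at most
\[\Phi_b(s)=\inf_{\beta\ge0}\Big(\beta s+\log_b\sum_{i=1}^b i^{-\beta}\Big),\]
and some compact set of dimension $s$ has no better copy. The lower bound comes from a rearrangement theorem: no isometry lowers the constructive dimension of a set that is closed downwards in the coordinatewise order. For $b=2$ we also get a compact set of dimension $1/2$ all of whose isometric copies contain Martin-L\"of random sequences, and $1/2$ is the least such dimension.

We then allow arbitrary computable grids in $\R^m$. The infimum of the resulting constructive dimensions is the Hausdorff dimension, which gives a point-to-set principle without oracles. Unlike the infimum over oracles, it need not be attained. Grids with a large covering constant $c$ come within $O(1/\log c)$, and for each $0<s<m$ a single compact set of dimension $s$ shows that this order is optimal for all $c$.

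The closest earlier result is Mayordomo's point-to-set principle for finite-state dimension \cite{May22}. It expresses Hausdorff dimension as a minimum over enumerations of a dense set, the setting used for separable spaces in \cite{LLM20}. Miyabe \cite{Miy26} gives a related characterization by codes for balls. In these results the code is unrestricted. The optimal enumeration in \cite{May22} is a relativized universal machine, whereas the names of a grid must follow a computable tree of disjoint cells with computable diameters. Our theorems measure the cost of that requirement. Results on base invariance and faithfulness \cite{HM13,NPS24} compare constructive or feasible dimension across covers whose cells have computable positions.

Several of our tools are borrowed. Bounding the rank of an outcome by the inverse of its probability is classical in source coding \cite{Wyn72}. The recursion (\ref{rec}) below underlies order shattering \cite{ARS02} and the counting of signatures by Pach, Solymosi and Tardos \cite{PST12}, where binary entropy also appears. We extend it from counting to Hausdorff content. Effective tests based on content appear in \cite{Rei08,Mil11}, and we turn them into gales with Edmonds' greedy algorithm \cite{Edm70}. The construction in subsection \ref{secup} is in the spirit of finite-precision arithmetic coding.

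\section{Preliminaries}

In this section we recall the definitions of \cite{May18} in the form that we need. Let $X$ be a metric space without isolated points. Logarithms are binary unless a base is shown, and $\K$ is prefix Kolmogorov complexity. We write $x\upto n$ for the first $n$ symbols of $x$, $\sqsubseteq$ for the prefix relation, $\lambda$ for the empty string, and $\mathcal H$ for the binary entropy function.

\begin{definition}
A {\sl nice cover} of $X$ is a sequence of families $\cB_n\subseteq\mathcal P(X)$, called layers, with the following properties.
\begin{description}
\item[(A1)] Each member of $\cB_n$ contains finitely many members of $\cB_{n+1}$, its children.
\item[(A2)] For $k<n$, each member of $\cB_n$ lies in exactly one member of $\cB_k$.
\item[(A3)] In each layer the diameters are bounded away from zero.
\item[(A4)] For some $c\in\N$, every $A$ with $0<\diam(A)<1$ is covered by at most $c$ members of $\bigcup_n\cB_n$ of diameter less than $c\cdot\diam(A)$.
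\end{description}
If every layer is a partition of $X$ we call the cover a {\sl grid}, or a {\sl $c$-grid} when the constant matters. Its members are {\sl cells}. Cells in different layers count as different.
\end{definition}

\begin{definition}
A {\sl computable grid} is a grid with a bijection $\delta$ from a decidable set of names onto its cells, such that from a name we can compute the layer of the cell, its diameter and the list of the names of its children. These data on names, without the map $\delta$, form the {\sl skeleton} of the grid.
\end{definition}

There are only countably many skeletons, although one skeleton can belong to uncountably many computable grids.

\begin{definition}
Let $t\ge0$. A nonnegative function $d$ on cells is a {\sl $t$-supergale} if the mass $M(U)=d(U)\diam(U)^t$ has a finite sum over $\cB_0$, and the mass of each cell is at least the total mass of its children. It {\sl succeeds} on $x$ if it is unbounded on the cells containing $x$. It is {\sl constructive} if $d\circ\delta$ is lower semicomputable and the total mass of $\cB_0$ is computable.

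The {\sl constructive dimension} $\cdim_\delta(E)$ is the infimum of the $t$ for which some constructive $t$-supergale succeeds on every point of $E$. We put $\cdim_\delta(x)=\cdim_\delta(\{x\})$.
\end{definition}

We use two facts from \cite[Section 3]{May18}. The total mass of a family of disjoint cells is at most that of $\cB_0$ (the Kraft inequality), and the success set of a $t$-supergale has Hausdorff dimension at most $t$. Since there are countably many constructive supergales,
\begin{equation}\label{easy}
\dimh(E)\le\sup_{x\in E}\cdim_\delta(x)\le\cdim_\delta(E).
\end{equation}
Our upper bounds start from the following standard observation.

\begin{property}\label{meas}
Fix a grid on $X$, and let $E\subseteq X$ have Hausdorff dimension $s<\infty$. There is a purely atomic measure $\mu$ with $\mu(X)\le1$ such that, for every $s'>s$, each $x\in E$ lies in cells $U$ of arbitrarily small diameter with $\mu(U)\ge\diam(U)^{s'}$.
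\end{property}

\begin{proof}
By (A4), for each $j\ge1$ there is a countable cover of $E$ by cells with $\sum\diam(U)^{s+1/j}\le2^{-j}$. For every $j$ and every $U$ in the $j$th cover, put mass $\diam(U)^{s+1/j}$ at a point of $U$.
\end{proof}

\section{Renaming the cylinders of Cantor space}

In this section $\Sigma=\{1,\ldots,b\}$ with $b\ge2$. Two sequences in $\Sigma^\infty$ with longest common prefix $w$ are at distance $b^{-|w|}$. The cylinders $\C_w=\{x\mid w\sqsubseteq x\}$ form a grid. With the usual names they give Lutz's constructive dimension, which we write $\cdim$. By \cite{Lut03,May02},
\[\cdim(E)=\sup_{x\in E}\cdim(x),\qquad \cdim(x)=\liminf_n\frac{\K(x\upto n)}{n\log b}.\]

The isometries of $\Sigma^\infty$ are the automorphisms of the tree $\Sigma^*$. For any isometry $g$, the naming $\delta(w)=g^{-1}(\C_w)$ makes the cylinders a computable grid, and $\cdim_\delta(E)=\cdim(gE)$. Conversely, suppose that $\delta$ makes the cylinders a computable grid. The order in which children are listed gives each cylinder an address in $\Sigma^*$, and so defines an isometry $g$. Names and addresses can be computed from each other, so again $\cdim_\delta(E)=\cdim(gE)$. Our task is therefore to minimize $\cdim(gE)$ over all isometries.

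\subsection{A rearrangement theorem}

We begin by finding sets that are already in the best possible position.

\begin{definition}
For $y\in\Sigma^\infty$ let $E_y=\{x\mid x_n\le y_n\mbox{ for all }n\}$. A set $E$ is {\sl closed downwards} if $E_y\subseteq E$ for all $y\in E$. The {\sl rearrangement} of $U\subseteq\Sigma^\infty$ is
\[U^\flat=\{y\mid gE_y\subseteq U\mbox{ for some isometry }g\}.\]
\end{definition}

Write $U_a=\{x\mid ax\in U\}$. An isometry permutes the first symbol and acts independently below each symbol. Hence
\begin{equation}\label{rec}
iy\in U^\flat\iff y\in(U_a)^\flat\mbox{ for at least $i$ symbols }a.
\end{equation}
A clopen set has {\sl depth} $n$ if it is a union of cylinders of length $n$. The two sets of depth $0$ are their own rearrangements. By (\ref{rec}), the rearrangement of a clopen set $U$ is clopen and can be computed from $U$.

Fix $0<t\le1$. The {\sl content} $\theta(U)$ is the infimum of $\sum_w b^{-t|w|}$ over all covers of $U$ by cylinders $\C_w$. We have $\theta(\emptyset)=0$, $\theta(\Sigma^\infty)=1$, and
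\begin{equation}\label{cont}
\theta(U)=\min\{1,\theta'(U)\},\qquad\mbox{where }\theta'(U)=b^{-t}\sum_{a\in\Sigma}\theta(U_a).
\end{equation}

\begin{property}\label{sub}
For clopen sets $A$, $B$ and $U$,
\begin{enumerate}
\item $\theta(A\cup B)+\theta(A\cap B)\le\theta(A)+\theta(B)$;
\item $\theta(U^\flat)\le\theta(U)$.
\end{enumerate}
\end{property}

\begin{proof}
Both parts are proved by induction on depth, and both are clear at depth $0$.

If $\theta(A)=1$ or $\theta(B)=1$, part 1 follows from monotonicity. Otherwise $\theta=\theta'$ on $A$ and on $B$. The induction hypothesis gives the inequality for $\theta'$, and $\theta\le\theta'$.

For part 2, take clopen sets $A_1,\ldots,A_b$ and let $A^{(i)}$ be the set of points lying in at least $i$ of them. Run the fixed sequence of comparisons of bubble sort, with each comparison replacing a pair $(A,B)$ by $(A\cup B,A\cap B)$. This sorts the membership bits of every point, so it ends with the list $A^{(1)},\ldots,A^{(b)}$. By part 1, $\sum_i\theta(A^{(i)})\le\sum_a\theta(A_a)$. Now (\ref{rec}) and the induction hypothesis give
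\[\sum_i\theta\big((U^\flat)_i\big)\le\sum_a\theta\big((U_a)^\flat\big)\le\sum_a\theta(U_a),\]
and (\ref{cont}) finishes the proof.
\end{proof}

\begin{theorem}\label{rear}(Rearrangement)
For every $y\in\Sigma^\infty$ and every isometry $g$, $\cdim(gE_y)\ge\cdim(y)$. Consequently $\cdim(gE)\ge\cdim(E)$ whenever $E$ is closed downwards. If $y$ is Martin-L\"of random, then $gE_y$ contains a Martin-L\"of random sequence.
\end{theorem}

\begin{proof}
Let $t$ be rational with $\cdim(gE_y)<t<1$. We show that $\cdim(y)\le t$. Take a constructive $t$-supergale $d$ that succeeds on $gE_y$ and has $d(\lambda)\le1$. Let $U_{k,j}$ be the union of the finitely many cylinders $\C_w$ for which $d(w)>2^k$ has been verified in $j$ steps. By the Kraft inequality and Property \ref{sub},
\[\theta(U_{k,j}^\flat)\le\theta(U_{k,j})\le2^{-k}.\]
Since $gE_y$ is compact, for each $k$ it is contained in some $U_{k,j}$. Thus $y$ belongs to the increasing union $O_k=\bigcup_jU_{k,j}^\flat$. Notice that $O_k$ is enumerated without reference to $g$.

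\begin{claim}\label{greedy}
There are uniformly lower semicomputable measures $\nu_k$ of total mass at most $2^{-k}$ such that each point of $O_k$ has a prefix $w$ with $\nu_k(\C_w)\ge b^{-t|w|}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{greedy}]
Enumerate $O_k$ as $\C_{v_1}\cup\C_{v_2}\cup\cdots$, and let $V^i$ be the union of the first $i$ cylinders. Each $V^i$ lies in some $U_{k,j}^\flat$, so $\theta(V^i)\le2^{-k}$. Let $\nu_k$ put the computable mass $m_i=\theta(V^i)-\theta(V^{i-1})$ at the point $v_i111\cdots$, for each $i$.

Fix $j$. By (\ref{cont}), $V^j$ has an optimal cover by finitely many disjoint cylinders. Each $\C_{v_i}$ with $i\le j$ lies inside one of them, because covering a cylinder by proper subcylinders multiplies its cost by at least $b^{1-t}>1$. Let $\C_w$ belong to this cover. If $w\sqsubseteq v_i$, part 1 of Property \ref{sub} applied to $V^{i-1}$ and $V^i\cap\C_w$ gives $m_i\le\theta(V^i\cap\C_w)-\theta(V^{i-1}\cap\C_w)$. Therefore
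\[\sum_{i\le j,\ w\sqsubseteq v_i}m_i\le\theta(V^j\cap\C_w)\le b^{-t|w|}.\]
Summed over the cover, both ends equal $\theta(V^j)$. So equality holds for each $w$, which proves the claim for the points of $V^j$.
\end{proof}

The function $w\mapsto b^{t|w|}\sum_kk\,\nu_k(\C_w)$ is a lower semicomputable $t$-supergale that is unbounded on the prefixes of $y$. Raising its value at $\lambda$ to $2$ makes it constructive. Hence $\cdim(y)\le t$. The statement on sets closed downwards follows by taking the supremum over $y\in E$.

For the last statement take $t=1$, so that $\theta$ is the uniform measure on clopen sets. Let $U_{k,j}$ be the clopen approximations of a universal Martin-L\"of test. The sets $O_k$ then form a Martin-L\"of test as well. If $gE_y$ has no random element, compactness puts $y$ in every $O_k$.
\end{proof}

\subsection{The exact cost of renaming}

We next describe the function $\Phi_b$ of the introduction. Put
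\[Z(\beta)=\sum_{i=1}^bi^{-\beta},\qquad p_\beta(i)=\frac{i^{-\beta}}{Z(\beta)},\qquad s(\beta)=\sum_{i=1}^bp_\beta(i)\log_bi.\]
As $\beta$ goes from $0$ to $\infty$, $s(\beta)$ decreases continuously from $s_b=\frac1b\log_b(b!)$ to $0$. The function $\beta s+\log_bZ(\beta)$ is convex in $\beta$, with derivative $s-s(\beta)$. So for $0<s\le s_b$, $\Phi_b(s)$ is the base-$b$ entropy of the distribution $p_\beta$ with $s(\beta)=s$. Also $\Phi_b(0)=0$, and $\Phi_b(s)=1$ for $s\ge s_b$.

Since $p_\beta(i)\le1/i$, strictly for $i=1$, we have $\Phi_b(s)>s$ for $0<s<1$. For $b=2$ the formula is $\Phi_2(s)=\mathcal H(\min\{s,1/2\})$.

\begin{theorem}\label{exact}(Exact cost of renaming)
\begin{enumerate}
\item For every $E\subseteq\Sigma^\infty$ there is an isometry $g$ with $\cdim(gE)\le\Phi_b(\dimh(E))$.
\item For every $s\in[0,1]$ there is a compact $E\subseteq\Sigma^\infty$ with $\dimh(E)=s$ and $\cdim(gE)\ge\Phi_b(s)$ for every isometry $g$.
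\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, let $s=\dimh(E)$ and take $\mu$ from Property \ref{meas}. Rank the children of every cylinder in order of nonincreasing measure. Let the $n$th symbol of $g(x)$ be the rank of $\C_{x\upto n}$ among its siblings. This defines an isometry. A child of rank $i$ has at most a fraction $1/i$ of the measure of its parent, so $y=g(x)$ satisfies
\begin{equation}\label{rank}
\mu(\C_{x\upto n})\le\frac1{y_1y_2\cdots y_n}.
\end{equation}
For $x\in E$ it follows that $\liminf_n\frac1n\sum_{i\le n}\log_by_i\le s$. Given a rational $t>\Phi_b(s)$, choose a rational $\beta\ge0$ with $t>\beta s+\log_bZ(\beta)$. The computable $t$-supergale $d(w)=b^{t|w|}\prod_ip_\beta(w_i)$ has
\[\log_bd(y\upto n)=n\big(t-\log_bZ(\beta)\big)-\beta\sum_{i\le n}\log_by_i,\]
so it succeeds on $gE$.

For part 2, the case $s=0$ is trivial. The set $E_y$ is compact and meets exactly $y_1\cdots y_n$ cylinders of length $n$. Giving them equal mass, the mass distribution principle shows that
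\[\dimh(E_y)=\lim_n\frac1n\sum_{i\le n}\log_by_i\]
whenever this limit exists.

Let $0<s\le s_b$, choose $\beta$ with $s(\beta)=s$, and draw the symbols of $y$ independently from $p_\beta$. By the law of large numbers, almost surely $\dimh(E_y)=s$ and $y\upto n$ has probability $b^{-\Phi_b(s)n+o(n)}$. The strings of length $n$ with complexity below $(\Phi_b(s)-2\epsilon)n\log b$ and probability below $b^{-(\Phi_b(s)-\epsilon)n}$ have total probability $O(b^{-\epsilon n})$. By the Borel--Cantelli lemma, $\cdim(y)\ge\Phi_b(s)$ almost surely. For such a $y$, Theorem \ref{rear} shows that $E=E_y$ works.

For $s>s_b$, add any compact set of dimension $s$ to the example for $s_b$.
\end{proof}

\begin{corollary}
In binary Cantor space there is a compact set of Hausdorff dimension $1/2$ all of whose isometric copies contain a Martin-L\"of random sequence. No set of smaller Hausdorff dimension has this property.
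\end{corollary}

\begin{proof}
Apply Theorem \ref{rear} to $E_y$ for a random $y$. A set of dimension $s<1/2$ has a copy of constructive dimension at most $\mathcal H(s)<1$.
\end{proof}

We now look at two other spaces from \cite{May18}.

\begin{example}\rm
Consider $[0,1)^m$ with its half-open dyadic cubes. Number the $b=2^m$ subcubes of a cube so that the lower corner is number $1$. This identifies $[0,1)^m$ with a subset of $\Sigma^\infty$ and divides both dimensions by $m$. The subset contains $E_y$ whenever $y$ has infinitely many $1$s. So Theorem \ref{exact} holds for renamings of the dyadic cubes, with the optimal bound $m\,\Phi_{2^m}(s/m)$.
\end{example}

\begin{example}\rm
Let $h\ge2$ be a computable integer function with $\frac1n\sum_{i\le n}\log h(i)\to\infty$. Give $h^\omega=\prod_i\{1,\ldots,h(i)\}$ the ultrametric in which cylinders of length $n$ have diameter $1/(h(1)\cdots h(n))$. Here renaming replaces the oracle exactly: every $E$ has an isometric copy of constructive dimension $\dimh(E)$.

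To see this, rank the children as above and give the child of rank $j$ at level $i$ a fraction $1/(j(1+\ln h(i)))$ of the mass of its parent. By (\ref{rank}), the resulting mass is at least $\mu(\C_{x\upto n})/\prod_{i\le n}(1+\ln h(i))$. By concavity, the logarithm of the denominator is $o(\sum_{i\le n}\log h(i))$.
\end{example}

\section{Arbitrary grids in Euclidean space}

In this section we choose the cells as well as their names. The space is $\R^m$ with the Euclidean metric, and all cubes are half-open.

\subsection{Approaching Hausdorff dimension}\label{secup}

Taking $\beta=1$ gives $\Phi_b(s)\le s+\log_b(1+\ln b)$. Ranking the cubes of a large base would therefore give a gap of $O(\log\log c/\log c)$. To reach the optimal order we split each cube into many cells and pass cheap names on to the subcubes in proportion to their measure.

\begin{theorem}\label{up}(Upper bound)
For every $E\subseteq\R^m$ and every integer $c\ge8^m$ there is a computable $c$-grid $\delta$ with Borel cells such that
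\[\cdim_\delta(E)\le\dimh(E)+\frac{6m}{\log c}.\]
Its skeleton depends only on $m$ and $c$.
\end{theorem}

\begin{proof}
Let $q=\lfloor(\log c)/m\rfloor-1$. Then $q\ge2$, $q\ge(\log c)/(2m)$ and $2^{m(q+1)}\le c$. A {\sl $k$-cube} is a dyadic cube of side $2^{-kq}$. Each $k$-cube $Q$ splits into a lower corner $(k+1)$-cube $Q_-$, the opposite corner $Q_+$, and $N=2^{mq}-2$ others. Let $s=\dimh(E)$, and take $\mu$ from Property \ref{meas} for the grid of these cubes.

The names in layer $0$ are the pairs $(z,a)\in\Z^m\times\{1,\ldots,N\}$. The children of a name are obtained by appending one of the labels $-,+,1,\ldots,N$. Let $\tau(v)$ count the appended labels of $v$ that lie in $\{2,\ldots,N\}$.

\begin{claim}\label{route}
We can place each name $v$ of layer $k$ in a $k$-cube $Q(v)$, with exactly $N$ names in each cube, so that the children of $v$ are placed in subcubes of $Q(v)$, $Q(v\pm)=Q(v)_\pm$, and
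\begin{equation}\label{cheap}
N^{-\tau(v)}\ge N^{-2}\,2^{-k}\mu(Q(v)).
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim \ref{route}]
We attach to each $k$-cube $Q$ integers $i\ge0$ and $1\le r\le N$ such that
\begin{itemize}
\item all names in $Q$ have $\tau\le i+1$, and at least $r$ of them have $\tau\le i$;
\item $rN^{-i}\ge2^{-k}\mu(Q)$.
\end{itemize}
These conditions imply (\ref{cheap}). To start, place $(z,a)$ in $z+[0,1)^m$, with $(i,r)=(0,N)$.

Suppose that $Q$ has been treated. Each corner $Q_\pm$ receives the $N$ children with the corresponding sign and inherits $(i,r)$. There remain $N^2$ children and $N$ subcubes. Fix $r$ names in $Q$ with $\tau\le i$. Let $A_1$ be their $r$ children with label $1$, let $A_2$ be their $rN$ children with labels $1,\ldots,N$, and let $A_3$ be all $N^2$ remaining children. Then $A_1\subseteq A_2\subseteq A_3$, and on these sets $\tau$ is at most $i$, $i+1$ and $i+2$ respectively.

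For a remaining subcube $R$ let $p=\mu(R)/\mu(Q)$, with $p=0$ if $\mu(Q)=0$. It requests $N$ names and gets a pair $(i',r')$ as follows.
\begin{enumerate}
\item If $pr\ge1$, it requests $\lfloor pr\rfloor$ names from $A_1$ and the rest from $A_2$. We set $(i',r')=(i,\lfloor pr\rfloor)$.
\item If $pr<1\le prN$, it requests $\lfloor prN\rfloor$ names from $A_2$ and the rest from $A_3$. We set $(i',r')=(i+1,\lfloor prN\rfloor)$.
\item If $prN<1$, it requests all its names from $A_3$. We set $(i',r')=(i+2,N)$.
\end{enumerate}
In every case $R$ makes at most $pr$ requests for $A_1$, and at most $prN$ requests for $A_1$ and $A_2$ together. The numbers $p$ sum to at most $1$, and there are $N^2$ requests in all. So we can serve the requests for $A_1$, then those for $A_2$, and then those for $A_3$, using each child once. The first condition holds for $R$ by construction. The second holds because $r'N^{-i'}\ge\frac12prN^{-i}$ in all three cases.
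\end{proof}

We now define the cells. An infinite branch of names {\sl lies over} $x$ if $x\in Q(v)$ for all its names $v$. By K\"onig's lemma some branch lies over each point. Extending a given name $v$ by sequences of signs with infinitely many minus signs gives branches over uncountably many different points. We can therefore choose distinct points $x_v$, one for each name, and assign to $x_v$ a branch over it that passes through $v$. To every other point we assign the lexicographically first branch over it. Let $\delta(v)$ be the set of points whose assigned branch passes through $v$.

The layers are nested partitions into nonempty sets, and $\delta(v)\subseteq Q(v)$. The set of points that have some branch through $v$ over them is a countable intersection of finite unions of cubes. It follows that the cells are Borel.

The cell $\delta(v)$ contains the nonempty cells named by $v$ followed by any number of minus signs, or by any number of plus signs. It thus comes arbitrarily close to two opposite corners of $Q(v)$, and its diameter is exactly $\sqrt m\,2^{-kq}$. So (A1)--(A3) hold, and the skeleton is computable and independent of $E$. If $2^{-(k+1)q}<\diam(A)\le2^{-kq}$, then $A$ meets at most $2^m$ $k$-cubes. It is covered by at most $2^mN\le c$ cells of diameter less than $\sqrt m\,2^q\diam(A)\le c\cdot\diam(A)$. This is (A4).

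Finally, give $(z,a)$ the mass $2^{-\|z\|_1}$. Each name passes a fraction $1/4$ of its mass to each of the children labelled $-,+,1$, and a fraction $1/(4N)$ to each other child. Call this mass $M$. For rational $t\ge0$, $d(\delta(v))=M(v)/\diam(\delta(v))^t$ is a constructive $t$-supergale. By (\ref{cheap}), a name of layer $k$ has
\[M(v)=2^{-\|z\|_1}4^{-k}N^{-\tau(v)}\ge2^{-\|z\|_1}N^{-2}\,8^{-k}\mu(Q(v)).\]
For $x\in E$ and $s'>s$, the $k$-cube containing $x$ has measure at least $2^{-s'kq}$ for infinitely many $k$. Hence $d$ succeeds on $E$ whenever $t>s+3/q$, and $3/q\le6m/\log c$.
\end{proof}

\subsection{The infimum need not be attained}

In this subsection we build a set that branches early or late, at random, in each block of scales. If the blocks are long compared with $\log c$, no $c$-grid can hide these choices. The names of the cells must then carry information about them.

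Fix $0<s<m$, and put $\sigma=s/m$ and $\gamma=\min\{\sigma,1-\sigma\}$. For an integer $D\ge2$ let
\[\ell=\ell(D)=\lceil(120+80\log D)/\gamma\rceil.\]
Divide the positive integers into consecutive blocks of length $2\ell$, and let $a_i=\lfloor2\ell\sigma i\rfloor-\lfloor2\ell\sigma(i-1)\rfloor$. Given a finite or infinite binary sequence $S$, the {\sl free} positions of block $i$ are its first $a_i$ positions if $S_i=1$, and its last $a_i$ positions if $S_i=0$. The two possible numbers of free positions in the first half of block $i$ differ by
\begin{equation}\label{gap}
\min\{a_i,2\ell-a_i\}\ge2\gamma\ell-1\ge\gamma\ell.
\end{equation}
A sequence of digits from $\{0,1\}^m$ is {\sl admissible} for $S$ if it is zero outside the free positions. For $S\in\{0,1\}^k$ let $T_S$ be the set of admissible strings of length $2\ell k$. Its size does not depend on $S$, and $\log|T_S|\ge2\ell sk-m$.

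\begin{definition}
Let $W$ be a finite set with partitions $\pi_0,\ldots,\pi_{2k}$, each refining the previous one, where $\pi_{2k}$ consists of singletons. Write $\pi_j(v)$ for the class of $v$. A string $S\in\{0,1\}^k$ {\sl fits} $W$ if there are $T'\subseteq T_S$ with $|T'|\ge|T_S|/k^2$ and $\varphi:T'\to W$ such that, for each $0\le j\le2k$, the bipartite graph with edge set
\[\{(u\upto j\ell,\ \pi_j(\varphi(u)))\mid u\in T'\}\]
has all degrees at most $D$.
\end{definition}

\begin{property}\label{ent}
If $k\ge4$ and at least $2^k/k^2$ strings fit $W$, then
\[\log|W|\ge2\ell sk+\frac k2-4\log k-\log D-m.\]
\end{property}

\begin{proof}
Fix $T'$ and $\varphi$ for each string that fits. Let $\sS$ be uniform on these strings, let $\sX$ be uniform on the corresponding $T'$, and let $\sY=\varphi(\sX)$. Put $\sX_j=\sX\upto j\ell$ and $\sY_j=\pi_j(\sY)$. We write $H$ and $I$ for Shannon entropy and mutual information, and $P(\cdot\mid\cdot)$ for conditional probabilities evaluated at the random outcome.

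For distributions $P$ and $P'$ we will use
\begin{equation}\label{abs}
\E_P|\log(P/P')|\le\E_P\log(P/P')+2,
\end{equation}
and its conditional form. It follows from $|\log z|\le-\log z+2z$ with $z=P'/P$.

For $1\le i\le k$ put $j=2i-1$. Let $\xi_i^0$ be $m$ times the number of free positions in the first half of block $i$, and let
\begin{gather*}
\xi_i^1=-\log P(\sX_j\mid\sX_{j-1},\sS),\qquad
\xi_i^2=-\log P(\sY_j\mid\sY_{j-1},\sS),\\
\xi_i^3=-\log P(\sY_j\mid\sY_{j-1}).
\end{gather*}
The variable $\xi_i^0$ determines the bit $\sS_i$, while $\xi_i^3$ is a function of $\sY$. We compare them in three steps.

First, $\E(\xi_i^0-\xi_i^1)$ is the expected relative entropy of the $j$th half-block of $\sX$, given $\sS$ and the earlier half-blocks, with respect to the uniform admissible distribution. Over all $2k$ half-blocks these nonnegative quantities sum to $\E\log(|T_\sS|/|T'|)\le2\log k\le k$. By (\ref{abs}), $\sum_i\E|\xi_i^0-\xi_i^1|\le3k$.

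Second, $\xi_i^1-\xi_i^2=\Delta_j-\Delta_{j-1}$, where
\[\Delta_j=\log\frac{P(\sY_j\mid\sS)}{P(\sX_j\mid\sS)}=\log P(\sY_j\mid\sX_j,\sS)-\log P(\sX_j\mid\sY_j,\sS).\]
For every index $j$, the bound on degrees gives
\[\E|\Delta_j|\le H(\sY_j\mid\sX_j,\sS)+H(\sX_j\mid\sY_j,\sS)\le2\log D.\]
So $\sum_i\E|\xi_i^1-\xi_i^2|\le4k\log D$.

Third, $\E(\xi_i^3-\xi_i^2)=I(\sS;\sY_j\mid\sY_{j-1})$. By the chain rule these terms sum to at most $H(\sS)\le k$. By (\ref{abs}), $\sum_i\E|\xi_i^2-\xi_i^3|\le3k$.

Altogether $\sum_i\E|\xi_i^0-\xi_i^3|\le k(6+4\log D)$. Guess $\sS_i$ from $\sY$ by choosing the possible value of $\xi_i^0$ nearest to $\xi_i^3$. By (\ref{gap}), a wrong guess forces $|\xi_i^0-\xi_i^3|\ge\gamma\ell/2$. The average probability of error is therefore at most $2(6+4\log D)/(\gamma\ell)\le1/10$. Fano's inequality and concavity give $H(\sS\mid\sY)\le k\mathcal H(1/10)<k/2$. Since $H(\sS)\ge k-2\log k$,
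\[I(\sS;\sY)\ge k/2-2\log k.\]
On the other hand,
\[H(\sY\mid\sS)\ge H(\sX\mid\sS)-H(\sX\mid\sY,\sS)\ge2\ell sk-m-2\log k-\log D.\]
The result follows from $\log|W|\ge H(\sY)=H(\sY\mid\sS)+I(\sS;\sY)$.
\end{proof}

The next theorem makes no measurability assumption on the cells. It also allows us to deform the set by an $L$-bi-Lipschitz map, that is, a map that changes distances by a factor between $1/L$ and $L$.

\begin{theorem}\label{low}(Lower bound)
Let $0<s<m$. There are a compact set $E\subseteq\R^m$ with $\dimh(E)=s$ and a constant $\kappa=\kappa(m,s)>0$ with the following property. For every computable $c$-grid $\delta$ on $\R^m$ and every $L$-bi-Lipschitz map $f:E\to\R^m$, some $x\in f(E)$ satisfies
\[\cdim_\delta(x)\ge s+\frac{\kappa}{\log(2cL)}.\]
\end{theorem}

\begin{proof}
For a grid on $\R^m$, let $\cQ_n$ be the family of cells of diameter at most $2^{-n}$ that have no proper ancestor with this property. By (A4) it is a partition of $\R^m$. We identify its cells with their names, so that $\cQ_n$ is determined by the skeleton.

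Fix $D\ge2$, and put $\ell=\ell(D)$ and $t_D=s+1/(5\ell)$. Consider the pairs formed by a skeleton and a function $d$ on its names that is a constructive $t$-supergale for some $t<t_D$. There are countably many pairs. For each pair fix one such $t$, let $M$ be the corresponding mass, and put
\[W_k=\{v\in\cQ_{D+2\ell k}\mid M(v)\ge2^{-t(D+2\ell(k+1))}\}.\]
Let $\pi_j$ partition $W_k$ according to ancestors in $\cQ_{D+j\ell}$. These objects depend only on the pair.

By the Kraft inequality, $\log|W_k|\le2\ell sk+2k/5+O(1)$. Property \ref{ent} shows that for large $k$ fewer than $2^k/k^2$ strings fit $W_k$. By the Borel--Cantelli lemma we can choose $S\in\{0,1\}^\infty$ such that, for every pair, $S\upto k$ fits $W_k$ for only finitely many $k$.

For an infinite digit sequence $e$ admissible for $S$, let $z(e)=2^{-D}\sum_ne_n2^{-n}$. Let $F_D$ be the compact set of these points. Every block has a position that is not free, so the digits of $e$ agree with the half-open dyadic cubes that contain $z(e)$. There are $\sigma n+O(\ell)$ free positions up to $n$, and the mass distribution principle gives $\dimh(F_D)=s$. Each $F_D$ contains $0$ and lies in $[0,2^{-D}]^m$. Hence $E=\bigcup_{D\ge2}F_D$ is compact and has dimension $s$.

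Now let $\delta$ and $f$ be given, and take $D=\lceil c\,(3cL\sqrt m)^m\rceil$.

\begin{claim}\label{deg}
Let $n\ge0$. For each dyadic cube $Q$ of side $2^{-n}$, $f(E\cap Q)$ meets at most $D$ cells of $\cQ_n$. For each $V\in\cQ_n$, $f^{-1}(V)$ meets at most $D$ such cubes.
\end{claim}

\begin{proof}[Proof of Claim \ref{deg}]
Split $Q$ into at most $(3cL\sqrt m)^m$ pieces of diameter at most $2^{-n}/(2cL)$. By (A4), the image of the part of $E$ in one piece is covered by at most $c$ cells of diameter at most $2^{-n}$. Each of these lies in one cell of $\cQ_n$, which proves the first assertion. The set $f^{-1}(V)$ has diameter at most $L2^{-n}$, so it meets at most $(L+2)^m\le D$ cubes.
\end{proof}

Let $S$ be the sequence chosen for this $D$. Let $d$ be a constructive supergale on $\delta$ with exponent below $t_D$, and use the $t$, $M$ and $W_k$ fixed for its pair.

If $d$ succeeds on $x$, then $x$ lies in a cell of $W_k$ for infinitely many $k$. Indeed, $M$ is bounded, so $x$ lies in cells $U$ of arbitrarily small diameter with $d(U)\ge1$. When $2^{-D-2\ell(k+1)}<\diam(U)\le2^{-D-2\ell k}$, the ancestor of $U$ in $\cQ_{D+2\ell k}$ has mass at least $\diam(U)^t$, so it belongs to $W_k$.

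Let $T'_k$ be the set of $u\in T_{S\upto k}$ that have an admissible extension $e$ with $f(z(e))$ in a cell of $W_k$. Choose one such extension for each $u$, and let $\varphi(u)$ be that cell. By Claim \ref{deg} with $n=D+j\ell$, the map $\varphi$ satisfies the degree condition in the definition of fitting. The choice of $S$ then forces $|T'_k|<|T_{S\upto k}|/k^2$ for all large $k$.

Choose the free digits of $e$ uniformly and independently. By the Borel--Cantelli lemma, almost surely $e\upto2\ell k\in T'_k$ for only finitely many $k$, and in that case $d$ does not succeed on $f(z(e))$. There are countably many $d$, so some $x=f(z(e))$ has $\cdim_\delta(x)\ge t_D=s+1/(5\ell)$. Finally, $\ell$ is at most a constant depending on $m$ and $s$ times $\log(2cL)$.
\end{proof}

Theorems \ref{up} and \ref{low}, together with (\ref{easy}), answer our question in Euclidean space.

\begin{corollary}\label{psp}(Point-to-set principle without oracles)
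For every $E\subseteq\R^m$,
\[\dimh(E)=\inf_\delta\cdim_\delta(E)=\inf_\delta\,\sup_{x\in E}\cdim_\delta(x),\]
where $\delta$ ranges over computable grids. For every $0<s<m$ there is a compact set of dimension $s$ for which neither infimum is attained. For fixed $m$ and $0<s<m$, as $c\to\infty$,
\[\sup_{\dimh(E)=s}\ \inf_{\delta\ \text{computable $c$-grid}}\cdim_\delta(E)=s+\Theta\Big(\frac1{\log c}\Big).\]
\end{corollary}

Our last example shows that the principle does not hold in every space with a computable grid. It can be lost under a bi-Lipschitz change of metric.

\begin{example}\rm
In $\{0,1\}^\infty$ with the usual metric, $\dimh(E)=\inf_\delta\cdim_\delta(E)$. This follows by reading the bits in blocks of length $q$, applying Theorem \ref{exact} with $b=2^q$, and letting $q$ grow.

Now let two sequences with longest common prefix $w$ be at distance
\[r(w)=2^{-|w|}\Big(1+\sum_{i\le|w|}w_i2^{-i-1}\Big).\]
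This ultrametric is within a factor $3/2$ of the usual one. The rationals $r(w)$ are distinct and accumulate only at $0$. So in any computable grid, the diameter of a cell lets us compute the longest common prefix of its points.

Given a constructive $t$-supergale $d$, enumerate these prefixes for the cells with $d>1$. Different prefixes of the same length $n$ come from disjoint cells, so by the Kraft inequality there are $O(2^{tn})$ of them. If $d$ succeeds on $x$, then $\K(x\upto n)\le tn+O(\log n)$ for infinitely many $n$. Thus a random singleton has constructive dimension at least $1$ in every computable grid, although its Hausdorff dimension is $0$.
\end{example}

\section{Further directions}

We have not characterized the metric spaces in which Hausdorff dimension is the infimum of constructive dimension over computable grids, nor found a leading constant for the gap in Corollary \ref{psp}. We also leave open whether $\dimh(E)$ is the infimum of the usual constructive dimension of $f(E)$ over the bi-Lipschitz homeomorphisms $f$ of $\R^m$. By Theorem \ref{low}, for some compact sets no single $f$ reaches $\dimh(E)$.

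\end{document}
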